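# Nonlinear and Nonideal Sampling Above the Nyquist Rate: Which Filters Tolerate Every Monotone Distortion

Claude

*Autonomous unpublished manuscript*

**Abstract**—A real band-limited signal is passed through a memoryless increasing nonlinearity, filtered, and sampled. We ask which filters permit recovery at every rate strictly above the Nyquist rate, however strong the nonlinearity, and answer the question in two settings. For nonuniform sampling, and nonlinearities with slopes between arbitrary positive bounds, an integrable filter has this property if and only if its impulse response is, up to sign, a Pólya frequency function. For uniform sampling with period $T$, a stable, strictly proper rational filter whose poles do not alias has the property if and only if it has no finite zeros and all its poles satisfy $|\mathrm{Im}\,z|<\pi/T$. This includes every Butterworth filter with cutoff at most $\pi/T$. In both settings, a filter that meets the criterion gives stable recovery. For every other filter there are a smooth distortion and two distinct periodic inputs whose samples coincide, although they are taken above the Nyquist rate. For the admissible rational filters and sufficiently regular nonlinearities, we give a globally convergent Newton method. On noise-free data its error decays exponentially in the number of samples, with a bound that does not depend on the nonlinearity.

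**Index Terms**—Companding, exponential splines, generalized sampling, nonlinear sampling, total positivity.

## I. INTRODUCTION

An acquisition device usually alters a signal twice before recording it. The sensor distorts the amplitudes, and an analog filter then mixes values from different times. The distortion widens the spectrum, and the filter prevents us from undoing it sample by sample. It is therefore unclear whether the Nyquist rate of the input still governs recovery.

Two idealized cases are well understood. If there is no filter, an invertible nonlinearity can be removed from each sample [2], and some noninvertible ones can be handled by oversampling [3]. If the filter is the ideal low-pass filter of the signal band, then a theorem of Beurling and an iteration of Landau and Miranker [4] recover finite-energy inputs. There the ratio between the largest and smallest slopes of the nonlinearity may be arbitrary. Neither case describes a realizable filter.

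Dvorkind, Eldar, and Matusiak [1] posed the problem for general sampling functions, and proved uniqueness and convergence of a Newton method. After a rescaling, their sufficient condition says that the slope ratio is less than $1/\sin\vartheta$, where $\vartheta$ is the largest angle between the signal space and the sampling space. They also observed recovery in simulations that violate their condition. The problem was revisited in [5]. Sun [6] obtained $L_p$ stability for localized systems, and Sun and Tang [7] treated general bi-Lipschitz measurement maps. These guarantees require the linearizations of the device to remain sufficiently close, in norm or in angle, to a fixed linear map.

In this paper we drop every such closeness assumption. We ask which filters allow a band-limited input to be recovered after *any* increasing distortion, with arbitrarily little oversampling. We obtain three results.

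- Among integrable filters, Beurling's density theorem [8] survives every distortion with finite slope ratio exactly for the Pólya frequency functions and their negatives (Theorem 1).
- Under uniform sampling, among stable strictly proper rational filters with nonaliased poles, the admissible filters are exactly the all-pole filters with poles in the strip $|\mathrm{Im}\,z|<\pi/T$. For these, uniqueness needs only strict monotonicity, and stability needs only a lower slope bound. In contrast, a single finite zero in a filter of order $k$ forces an oversampling factor of at least $1+1/k$ (Theorem 2).
- For the admissible rational filters, and distortions with finite slope ratio and Lipschitz derivative, a polynomial fitted to finitely many noise-free samples converges exponentially to the input (Theorem 3).

The exactly critical rate is not treated.

Our approach counts sign changes. An increasing distortion preserves the sign of the difference of two inputs, so the question is whether the filter can create oscillations. Sign conditions for injectivity are familiar in finite dimensions; see, e.g., [13]. We rely on Schoenberg's theory of variation-diminishing convolutions [9]–[11]. The combination of zero counting with Beurling's weak limits was used in [12] for linear sampling in spaces with totally positive generators. For rational filters we need a Rolle theorem for exponential splines. It is classical for real poles [14], and for complex poles it is known on a single short interval; see, e.g., [15]. We prove it across arbitrarily many sampling intervals.

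Section II collects notation and known facts, and Section III formulates the problem. Sections IV and V treat nonuniform and uniform sampling. The algorithm is given in Section VI, practical aspects are discussed in Section VII, and Section VIII concludes. Three derivations are deferred to the appendixes.

## II. NOTATIONS AND MATHEMATICAL PRELIMINARIES

All signals and impulse responses are real. We write $\hat s(\omega)=\int s(t)e^{-i\omega t}dt$, $D=d/dt$, and $\langle t\rangle=(1+|t|)^2$, so that $\langle t+t'\rangle\le\langle t\rangle\langle t'\rangle$. The number of sign changes of $u$, with zero values ignored, is $\mathrm{sc}(u)$. A set $\Lambda\subset\mathbb R$ is *separated* if the distances between its points have a positive lower bound. Its lower density is

$$D^-(\Lambda)=\liminf_{R\to\infty}\ \inf_t\frac{\#(\Lambda\cap[t,t+R])}{R}.$$

### A. Band-Limited Signals

Let $\mathcal B_\Omega$ be the space of bounded signals with spectrum in $[-\Omega,\Omega]$. It contains both the finite-energy and the periodic band-limited signals, and its Nyquist rate is $\Omega/\pi$. Each $y\in\mathcal B_\Omega$ is entire, with $|y(z)|\le\|y\|_\infty e^{\Omega|\mathrm{Im}\,z|}$.

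Let $\mathcal E_\Omega$ be the set of real entire functions $h\not\equiv0$ with $|h(z)|\le C\langle z\rangle e^{\Omega|\mathrm{Im}\,z|}$ for some $C$. Let $n_h(R)$ count the zeros of $h$ in $|z|\le R$, with multiplicity. For $h\in\mathcal E_\Omega$,

$$\liminf_{R\to\infty}\frac{n_h(R)}{2R}\le\frac\Omega\pi, \tag{1}$$

$$\int_{-R}^R\log^-|h(t)|\,dt=o(R^2). \tag{2}$$

The first relation follows from Jensen's formula. The second holds because $h(z)e^{i\Omega z}/(z+i)^2$ is bounded in the upper half-plane, so that $\log^-|h(t)|/(1+t^2)$ is integrable [16].

### B. Distortions

For $0<L\le U\le\infty$, the class $\mathcal M(L,U)$ consists of all $m:\mathbb R\to\mathbb R$ with

$$L\le\frac{m(a)-m(b)}{a-b}\le U,\qquad a\ne b.$$

A *smooth distortion* is a $C^\infty$ function with $m(0)=0$ whose derivative is positive everywhere and constant outside a compact set. Smooth distortions form a convex cone, and each belongs to some $\mathcal M(L,U)$ with $U<\infty$.

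### C. Pólya Frequency Functions

An integrable $s$ with positive integral is a *Pólya frequency* (PF) function if $\det[s(a_j-b_l)]_{j,l=1}^n\ge0$ for all $n$ and all $a_1<\dots<a_n$, $b_1<\dots<b_n$. Examples are the Gaussian, the hyperbolic secant, and the impulse response of any cascade of buffered RC low-pass stages. We use two theorems of Schoenberg [9]–[11].

- **(S1)** A PF function satisfies $|s(t)|\le Ce^{-a|t|}$ for some $a>0$, and $\hat s$ has no real zeros.
- **(S2)** A nonzero $s\in L_1$ satisfies $\mathrm{sc}(s*u)\le\mathrm{sc}(u)$ for all bounded continuous $u$ if and only if $s$ or $-s$ agrees almost everywhere with a PF function.

For PF functions, the inequality in (S2) extends by $L_1$ approximation to bounded measurable $u$ of compact support.

## III. PROBLEM FORMULATION

An input $y\in\mathcal B_\Omega$ is distorted by a known increasing function $m$, filtered with impulse response $s\in L_1$, and sampled on a separated set $\Lambda$:

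$$c_y(\lambda)=\int s(\lambda-t)\,m(y(t))\,dt,\qquad\lambda\in\Lambda. \tag{3}$$

Our positive results take the form of the localized estimate

$$|y(t)-\tilde y(t)|\le\frac CL\,\sup_{\lambda\in\Lambda}\frac{|c_y(\lambda)-c_{\tilde y}(\lambda)|}{\langle t-\lambda\rangle} \tag{4}$$

for all $y,\tilde y\in\mathcal B_\Omega$ and $t\in\mathbb R$. It implies uniqueness, and also

$$\|y-\tilde y\|_{L_p}\le\frac{C'}L\,\|c_y-c_{\tilde y}\|_{l_p},\qquad1\le p\le\infty. \tag{5}$$

When $U<\infty$, the reverse bound follows from the Minkowski and Plancherel–Pólya inequalities, so the sampling map is bi-Lipschitz.

Our negative results take the form of a *collision* in $\mathcal B_\Omega$. By this we mean a smooth distortion and two distinct periodic signals $y,\tilde y\in\mathcal B_\Omega$ with $c_y=c_{\tilde y}$.

If $m\in\mathcal M(L,U)$ and $h=y-\tilde y$, then

$$m(y)-m(\tilde y)=wh,\qquad L\le w(t)\le U, \tag{6}$$

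with $w$ measurable. The next lemma describes what a failure of (4) would entail. Dividing $m$ by $L$, we may take $L=1$.

**Lemma 1:** Suppose that (4) does not hold with a single constant for all $m\in\mathcal M(1,U)$. Then there are translates $\Lambda_j$ of $\Lambda$, signals $h_j\in\mathcal B_\Omega$, and weights $1\le w_j\le U$ with $w_jh_j$ bounded, such that

$$|h_j(t)|\le\langle t\rangle,\qquad|(s*w_jh_j)(\lambda)|\le\langle\lambda\rangle/j\quad(\lambda\in\Lambda_j), \tag{7}$$

and $h_j$ converges locally uniformly in $\mathbb C$ to some $h\in\mathcal E_\Omega$.

*Proof:* By (6), there are $h_j$, $w_j$ and points $x_j$ such that the sample differences $e_j=s*w_jh_j$ satisfy $|e_j(\lambda)|<|h_j(x_j)|\langle\lambda-x_j\rangle/j$ on $\Lambda$. Let $t_j$ maximize $|h_j(t)|/\langle t-x_j\rangle$. By submultiplicativity,

$$|h_j(t)|\le|h_j(t_j)|\langle t-t_j\rangle,\qquad|e_j(\lambda)|\le|h_j(t_j)|\langle\lambda-t_j\rangle/j.$$

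Move $t_j$ to the origin and divide by $h_j(t_j)$. This gives (7) and $h_j(0)=1$. The Phragmén–Lindelöf principle yields $|h_j(z)|\le2\langle z\rangle e^{\Omega|\mathrm{Im}\,z|}$, so a subsequence converges. □

## IV. NONUNIFORM SAMPLING AND TOTAL POSITIVITY

Without distortion and filtering, every separated set with $D^-(\Lambda)>\Omega/\pi$ gives stable recovery, and this threshold cannot be lowered [8]. We now determine when the same is true for (3).

**Theorem 1:** Let $s\in L_1$ and fix $\Omega>0$. The following are equivalent.

a) Either $s$ or $-s$ agrees almost everywhere with a PF function.

b) For every separated $\Lambda$ with $D^-(\Lambda)>\Omega/\pi$ and all $0<L\le U<\infty$, estimate (4) holds for all $m\in\mathcal M(L,U)$, with $C=C(s,\Lambda,\Omega,U/L)$.

c) No periodic separated set with $D^-(\Lambda)>\Omega/\pi$ admits a collision in $\mathcal B_\Omega$.

Note that a) does not involve $\Omega$, so a filter that works at one bandwidth works at all of them. Clearly b) implies c). We prove the other two implications in turn.

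### A. Sufficiency

**Proposition 1:** Let $s$ be a PF function, and let $\Lambda$ be separated with $D^-(\Lambda)>\Omega/\pi$. If $h\in\mathcal E_\Omega$ and $1\le w\le U<\infty$, then $s*wh$ does not vanish on all of $\Lambda$.

*Proof:* Suppose that it does. We will perturb $wh$, keeping its sign, so that most of these zeros become sign changes.

Enumerate $\Lambda=\{\lambda_n\}$ in increasing order. There is a bounded $v$ with

$$(-1)^n(s*v)(\lambda_n)\ge1\quad\text{for all }n. \tag{8}$$

Indeed, the piecewise linear function $f$ with $f(\lambda_n)=2(-1)^n$ is bounded and Lipschitz. Hence $\|f-f*\psi\|_\infty\le1$ for some real $\psi$ with $\hat\psi\in C_c^\infty$. By (S1), $\hat\psi/\hat s$ is the Fourier transform of a real Schwartz function $\chi$, and $v=f*\chi$ satisfies (8).

Fix $\delta>0$ with $(1-\delta)D^-(\Lambda)>\Omega/\pi$. With $a$ as in (S1), put $\beta_R=e^{-a\delta R/2}$. Let $E_R$ be the part of $[-R,R]$ where $|h|\ge\beta_R\|v\|_\infty$, and let $E_R'$ be the rest of that interval. By (2), $E'_R$ has measure $o(R)$. Define

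$$u_R=wh\,1_{[-R,R]}+\beta_R\,v\,1_{E_R}.$$

Then $u_Rh\ge0$, so (S2) gives $\mathrm{sc}(s*u_R)\le n_h(R)$.

For $|\lambda_n|\le(1-\delta)R$, the region $|t|>R$ contributes $O(R^2e^{-a\delta R})=o(\beta_R)$ to $(s*wh)(\lambda_n)$ and $o(1)$ to $(s*v)(\lambda_n)$. Therefore, uniformly in these $n$,

$$\beta_R^{-1}(s*u_R)(\lambda_n)=(s*v)(\lambda_n)-(s*v1_{E'_R})(\lambda_n)+o(1).$$

Since $\sum_n|s(\lambda_n-t)|$ is bounded in $t$, we have $\sum_n|(s*v1_{E_R'})(\lambda_n)|=o(R)$. Thus $(s*u_R)(\lambda_n)$ has the sign $(-1)^n$ for all but $o(R)$ of these indexes. It follows that

$$n_h(R)\ge2(1-\delta)D^-(\Lambda)R-o(R),$$

which contradicts (1). □

*Proof of a) ⇒ b):* If b) fails, apply Lemma 1. Along a subsequence, $w_j$ converges weak-\* to some $w$ with $1\le w\le U$, and $\Lambda_j$ converges locally to a separated set $\Lambda'$ with $D^-(\Lambda')\ge D^-(\Lambda)$. Let $\lambda_j\in\Lambda_j$ tend to $\lambda\in\Lambda'$. By (S1) and (7), $s(\lambda_j-\cdot)h_j\to s(\lambda-\cdot)h$ in $L_1$. Hence $s*wh=0$ on $\Lambda'$, contrary to Proposition 1. □

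### B. Necessity

A weight $w(t)$ can vary freely in time, whereas $m$ depends only on amplitude. To convert one into the other, we let the signal ride on a slow ramp.

**Lemma 2:** For $0<\eta<1$ there is a real trigonometric polynomial $G_\eta$ of period one with $G_\eta'>0$ on $(0,1-\eta)$ and $G_\eta'<0$ on $(1-\eta,1)$.

*Proof:* The function $\cos\pi\eta-\cos(2\pi t+\pi\eta)$ has the required signs. Multiplying it by strictly positive trigonometric polynomials, we can make its mean positive or negative. A convex combination of two such products has mean zero, and we integrate it. □

*Proof of c) ⇒ a):* Assume that a) fails. If $\hat s(\omega)=0$ for some $|\omega|\le\Omega$, then $\cos\omega t$ and $0$ collide for $m(a)=a$. Otherwise, by continuity, $\hat s(\omega)\ne0$ for some $\omega>\Omega$, which we fix.

*Step 1: a periodic function whose oscillation increases.* By (S2) and truncation, there is a continuous, compactly supported $u_0$ with $|u_0|\le1$ and $r=\mathrm{sc}(u_0)<\mathrm{sc}(s*u_0)$. Because $s\in L_1$, there are an interval $A$ containing the support of $u_0$ and an integer $K_0\ge0$ such that the following hold for every $u$ with $|u|\le1$.

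- If $u=\pm u_0$ on $A$, then $s*u$ has at least $r+1$ sign changes inside $A$.
- If $u$ is a unit sinusoid of frequency $\omega$ on an interval of $M$ half-periods, then $s*u$ has at least $M-K_0$ sign changes inside that interval.

Put $K=K_0+3$, $\nu=Kr+M+2$, and $\tau=\pi\nu/\Omega$. Since $\omega>\Omega$, we have $K|A|+M\pi/\omega\le\tau$ for large $M$.

We build one period of a continuous $\tau$-periodic function $u$. First place $K$ translates of $A$ side by side, each carrying a copy of $\pm u_0$, with signs chosen so that no sign change occurs between consecutive copies. Append $M$ complete arches of a sine of frequency $\omega$, and fill the rest of the period with zero.

Counted cyclically, $u$ has at most $Kr+(M-1)+2=\nu-1$ sign changes per period. On the other hand, $s*u$ has at least $K(r+1)+M-K_0=\nu+1$ sign changes inside a period.

*Step 2: a band-limited factor.* Let $t_l$ be the cyclic sign change points of $u$, whose number is even. Set $h=\pm\prod_l\sin(\pi(t-t_l)/\tau)$, with the sign chosen so that $uh\ge0$. Then $h$ is $\tau$-periodic, with bandwidth at most $\pi(\nu-1)/\tau<\Omega$.

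Since $u$ vanishes wherever $h$ does, $\big(\delta+uh/(h^2+\delta)\big)h\to u$ uniformly as $\delta\downarrow0$. After smoothing, we obtain a positive, $\tau$-periodic $w\in C^\infty$ such that $s*wh$ still has at least $\nu+1$ sign changes inside a period.

*Step 3: a memoryless distortion.* Choose $\eta$ with $(1-3\eta)(\nu+1)>\nu$, and put $g(t)=G_\eta(t/(N\tau))$. For large integers $N$, the bandwidth of $g$ is less than $\Omega$. Let $0\le\chi\le1$ be smooth, compactly supported in the rising branch $(0,(1-\eta)N\tau)$, and equal to one on $[\eta N\tau,(1-2\eta)N\tau]$. Define a smooth distortion by

$$m'(g(t))=1+\chi(t)(w(t)-1)$$

for $t$ in the rising branch, and by $m'=1$ at all other amplitudes.

The function $m'(g)h$ is bounded independently of $N$, and it equals $wh$ on an interval of length $(1-3\eta)N\tau$. Hence $s*(m'(g)h)$ has at least $((1-3\eta)N-O(1))(\nu+1)$ sign changes in $(0,N\tau)$. Fix $N$ so large that this exceeds $N\nu$.

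As $\varepsilon\to0$, the quotient $(m(g+\varepsilon h)-m(g))/\varepsilon$ tends uniformly to $m'(g)h$. So, for small $\varepsilon\neq0$, the continuous $N\tau$-periodic function $s*(m(g+\varepsilon h)-m(g))$ has at least $N\nu+1$ zeros per period. Extend $N\nu+1$ of them periodically to a set $\Lambda$. Its density exceeds $\nu/\tau=\Omega/\pi$, and $g+\varepsilon h$ and $g$ collide on it. □

## V. UNIFORM SAMPLING WITH RATIONAL FILTERS

Most antialiasing filters ring, so they are not PF functions. Uniform sampling, however, admits a larger class. Let $\Lambda=T\mathbb Z$, and let $s$ be the causal impulse response of a transfer function $H(z)=P(z)/Q(z)$. We assume the following.

- $P\ne0$ and $Q$ are coprime real polynomials with $\deg P<\deg Q=k$.
- The poles $z_1,\dots,z_k$, listed with multiplicity, have negative real parts.
- The poles do not alias: no two of them differ by a nonzero integer multiple of $2\pi i/T$.

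For a given filter, the last assumption excludes only a discrete set of periods $T$.

**Theorem 2:** Under these assumptions, the following are equivalent.

a) $P$ is constant and $|\mathrm{Im}\,z_l|<\pi/T$ for all $l$.

b) For every $\Omega<\pi/T$, estimate (4) holds for all $L>0$ and all $m\in\mathcal M(L,\infty)$, with $C=C(H,T,\Omega)$.

c) For every $\Omega<\pi/T$ and every strictly increasing $m$, the samples determine $y\in\mathcal B_\Omega$.

d) There is no collision in $\mathcal B_\Omega$ for any $\Omega<\pi/T$.

Moreover, if $P$ is not constant, then there is a collision in $\mathcal B_\Omega$ for every $\Omega>\frac k{k+1}\cdot\frac\pi T$.

In b) and c), the distortion need not even be continuous. Each of b) and c) implies d). We show that a) implies both of them, and then that d) implies a). From now on $T=1$, which is a change of time scale.

### A. A Rolle Theorem Across the Filter

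Assume a), and normalize $H=1/Q$ with $Q$ monic. Write $\prod_l(\zeta-e^{z_l})=\sum_{l=0}^k\alpha_l\zeta^l$ and define

$$B(t)=\sum_{l=0}^k\alpha_l\,s(l-t).$$

This exponential B-spline [17] is nonzero and supported on $[0,k]$. For bounded $u$,

$$\sum_{l=0}^k\alpha_l\,(s*u)(n+l)=\int B(t-n)u(t)\,dt. \tag{9}$$

**Proposition 2:** Assume a). On $[-N,N+k]$, let $h$ be continuous, and let $u$ be bounded and measurable with $\mathrm{sgn}\,u=\mathrm{sgn}\,h$. If

$$\int B(t-n)u(t)\,dt=0,\qquad|n|\le N,$$

then $h$ has zeros $\xi_{-N}<\dots<\xi_N$ with $n<\xi_n<n+k$.

For real poles, one factors $Q(D)$ and applies Rolle's theorem $k$ times. For complex poles, real solutions of $Q(D)F=0$ can oscillate, and no such real factorization exists on a long interval. We adapt Pólya's Wronskian factorization [18] by using splines in place of solutions.

For $l=1,\dots,k$, define

$$\phi_l(t)=\frac1{2\pi i}\oint\frac{e^{z(1-t)}}{(e^z-l)Q(z)}\,dz,\qquad0<t\le1, \tag{10}$$

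and extend by $\phi_l(t+1)=\phi_l(t)/l$. The contour lies in $\mathrm{Re}\,z<0$ and surrounds the zeros of $Q$. Each $\phi_l$ is real and solves $Q(-D)\phi_l=0$ between integers. Its derivatives of orders $0\le b\le k-2$ are continuous, because

$$\phi_l^{(b)}(0^+)-l\,\phi_l^{(b)}(1^-)=\frac1{2\pi i}\oint\frac{(-z)^b}{Q(z)}\,dz=0.$$

Let $W_j$ be the Wronskian of $\phi_1,\dots,\phi_j$, with left derivatives at the integers.

**Lemma 3:** For $1\le j\le k$, the function $W_j$ has no zeros and has constant sign on $\mathbb R$.

*Proof:* See Appendix I. □

*Proof of Proposition 2:* Extend $u$ by zero and let $F=s*u$. Then $F^{(k-1)}$ is Lipschitz and $Q(D)F=u$ almost everywhere. By (9), the values $F(-N),\dots,F(N+k)$ obey the recurrence with characteristic roots $e^{z_l}$. Distinct poles give distinct roots, so these are also the values of a solution of $Q(D)F_0=0$. Subtracting $F_0$, we may assume that

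$$F(-N)=\dots=F(N+k)=0.$$

Write $Q(z)=\sum_aQ_az^a$, and form the Lagrange brackets

$$\Gamma_l=\sum_{a+b\le k-1}(-1)^bQ_{a+b+1}F^{(a)}\phi_l^{(b)}.$$

Between integers, $\Gamma_l'=\phi_l\,Q(D)F-F\,Q(-D)\phi_l=u\phi_l$ almost everywhere. The only term that could jump is $(-1)^{k-1}F\phi_l^{(k-1)}$, and it does not, since $F$ vanishes at the integers. Thus $\Gamma_l$ is Lipschitz on $[-N,N+k]$.

For a given $j$, let $\Phi=(\phi_1,\dots,\phi_j)^T$ and $\Gamma=(\Gamma_1,\dots,\Gamma_j)^T$. Put $\Delta_1=\Gamma_1$ and

$$\Delta_j=\det[\Phi,\Phi',\dots,\Phi^{(j-2)},\Gamma],\qquad2\le j\le k.$$

These functions are Lipschitz. From the definition of the brackets,

$$\Delta_k=(-1)^{k-1}FW_k,\qquad\Delta_1'=uW_1. \tag{11}$$

We claim that, almost everywhere,

$$\left(\frac{\Delta_j}{W_{j-1}}\right)'=-\frac{W_j}{W_{j-1}^2}\,\Delta_{j-1},\qquad2\le j\le k. \tag{12}$$

Write $[a,b]=\det[\Phi,\dots,\Phi^{(j-3)},a,b]$, and use the identity

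$$[a,b][c,d]-[a,c][b,d]+[a,d][b,c]=0$$

with $a=\Phi^{(j-2)}$, $b=\Phi^{(j-1)}$, $c=\Gamma$, and $d$ the last unit vector. Since $\Gamma'=u\Phi$, we have $[b,c]=\Delta_j'$. The identity becomes $W_j\Delta_{j-1}-\Delta_jW_{j-1}'+W_{j-1}\Delta_j'=0$, which is (12).

By (11), $\Delta_k$ vanishes at the $2N+k+1$ integers of the interval. By (12) and Lemma 3, $\Delta_{j-1}$ has a zero strictly between any two zeros of $\Delta_j$. By (11) again, $h$ has a zero strictly between any two zeros of $\Delta_1$. After these $k$ steps, $2N+1$ ordered zeros remain, with $\xi_n\in(n,n+k)$. □

### B. Uniqueness and Stability

*Proof of a) ⇒ c):* Suppose that $c_y=c_{\tilde y}$. Proposition 2 applies to $h=y-\tilde y$ and $u=m(y)-m(\tilde y)$ for every $N$. If $h\not\equiv0$, then $n_h(R)\ge2R-O(1)$, which contradicts (1). □

*Proof of a) ⇒ b):* If b) fails, apply Lemma 1 with $U=\infty$, and put $u_j=w_jh_j$. After translations by at most one and passage to a subsequence, we may assume that $\Lambda_j=\mathbb Z$. We still have $h_j\to h\in\mathcal E_\Omega$, and by (9),

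$$\int B(t-n)u_j(t)\,dt\to0\quad\text{for each }n.$$

By (1), there is an $N$ with $n_h(N+k+1)\le2N$. By Hurwitz's theorem, $h_j$ has at most $2N$ zeros in $[-N,N+k]$ for large $j$.

The translates $B(\cdot-n)$, $|n|\le N$, are linearly independent. For small $\gamma>0$ they remain independent on $E=\{t\in[-N,N+k]:|h(t)|\ge\gamma\}$, because their Gram matrix over $E$ converges to the full Gram matrix as $\gamma\to0$. Hence there are functions $v_j$ supported on $E$, with $\|v_j\|_\infty\to0$, such that

$$\int B(t-n)\big(u_j(t)-v_j(t)\big)\,dt=0,\qquad|n|\le N.$$

For large $j$ we have $|u_j|\ge|h_j|\ge\gamma/2$ on $E$, so $u_j-v_j$ has the same sign as $h_j$. Proposition 2 now gives $2N+1$ zeros of $h_j$ in the interval, a contradiction. □

### C. Necessity

Let $\tilde s$ be the exponential polynomial that equals $s$ for $t>0$. Let $\mathcal V$ be the space of functions $\sigma$ on $\mathbb R\setminus\mathbb Z$ with the following two properties.

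- On each interval $(n,n+1)$, $\sigma$ equals a solution $\sigma_n$ of $Q(-D)\sigma_n=0$.
- For each $n$ there is a number $a_n$ with $\sigma_{n-1}(t)-\sigma_n(t)=a_n\tilde s(n-t)$.

This space contains every sum $\sum_na_ns(n-t)$ with bounded coefficients. Moreover,

$$\sigma_n=\sigma_{n+k}=0\quad\Longrightarrow\quad\sigma=0\text{ on }(n,n+k+1). \tag{13}$$

Indeed, the hypothesis gives $\sum_{l=1}^ka_{n+l}\tilde s(n+l-t)\equiv0$. Since $P$ and $Q$ are coprime, the polynomial $\sum_{l=1}^ka_{n+l}\zeta^{l-1}$ vanishes at each $e^{z_j}$ to at least the multiplicity of $z_j$. As the poles do not alias, it has $k$ zeros and must be zero.

**Lemma 4:** Suppose that a) fails. Then there are an integer $\ell\ge1$ and a function $\kappa:(0,\ell)\to\{-1,1\}$ with at most $k+\ell-2$ jumps, such that every $\sigma\in\mathcal V$ with $\kappa\sigma\ge0$ almost everywhere on $(0,\ell)$ vanishes there. If $P$ is not constant, we may take $\ell=2$.

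*Proof:* See Appendix II. □

*Proof of d) ⇒ a) and of the last claim of Theorem 2:* Suppose that a) fails, and put $\nu=k+\ell-1$. It suffices to construct a collision for every $\Omega>\pi(1-1/\nu)$.

*Step 1: the signals.* Choose an integer $K\ge2$ with $\pi(1-1/\nu+3k/K)<\Omega$. Let $N$ be a large multiple of $K\nu$, and put $g(t)=G_{1/K}(t/N)$. Then $g$ rises on $I=(0,N-N/K)$ and falls on $J=(N-N/K,N)$. Each $t\in J$ has a unique partner $t^*\in I$ with $g(t^*)=g(t)$. We call the intervals $(j\nu,j\nu+\ell)\subset I$ *windows*.

Choose a set $X\subset(0,1)$ of $k$ points on which no nonzero solution of $Q(-D)\sigma=0$ vanishes identically. Let $h=\prod_l\sin(\pi(t-t_l)/N)$, where the list $(t_l)$ consists of

- each point $t\in(X+\mathbb Z)\cap J$ once, and its partner $t^*$ twice;
- the jumps of $\kappa(\cdot-j\nu)$ in each window, once each;
- the point $0$, if it is needed to make the length of the list even.

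The list has at most $N(1-1/\nu+3k/K)+1$ entries. For large $N$, both $g$ and $h$ are therefore $N$-periodic signals of bandwidth less than $\Omega$.

*Step 2: the linearized samples can take any value.* For $N$-periodic $u$, write $Su=((s*u)(n))_{n=1}^N$. We claim that the convex cone

$$\{S(m'(g)h):m\text{ a smooth distortion}\}$$

is all of $\mathbb R^N$. Otherwise it lies in a closed half-space through the origin. Then there is a nonzero $N$-periodic sequence $(a_n)$ such that $\sigma=\sum_na_ns(n-\cdot)$ satisfies $\int_0^N\sigma\,m'(g)h\,dt\ge0$ for all $m$. Change variables to the amplitude $g(t)$ on each branch. Since $m'$ is an arbitrary positive smooth function on the range of $g$, we obtain

$$\frac{\sigma(t)h(t)}{|g'(t)|}+\frac{\sigma(t^*)h(t^*)}{|g'(t^*)|}\ge0\quad\text{for almost every }t\in J. \tag{14}$$

Near a point $t_0\in(X+\mathbb Z)\cap J$, the second term is $O((t-t_0)^2)$. The first term is

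$$\frac{\sigma(t_0)h'(t_0)}{|g'(t_0)|}(t-t_0)+O((t-t_0)^2),\qquad h'(t_0)\ne0.$$

Thus (14) forces $\sigma(t_0)=0$. By the choice of $X$, $\sigma$ vanishes on $J$.

Now (14) says that $\sigma h\ge0$ almost everywhere on $I$. On each window, $\mathrm{sgn}\,h$ agrees almost everywhere with a translate of $\kappa$ or of $-\kappa$. By Lemma 4, $\sigma$ vanishes on the windows, and by (13) it vanishes on the rest of $I$. Hence $\sigma\equiv0$ and all $a_n$ are zero. This contradiction proves the claim.

*Step 3: an exact collision.* Choose smooth distortions $m_0,\dots,m_N$ such that the vectors $S(m_j'(g)h)$ are the vertices of a simplex with the origin in its interior. For small $\varepsilon>0$, the same is true of the vectors

$$\varepsilon^{-1}S\big(m_j(g+\varepsilon h)-m_j(g)\big).$$

These depend linearly on $m_j$. Therefore some convex combination $m$ of the $m_j$ satisfies $S(m(g+\varepsilon h)-m(g))=0$, which is a collision. □

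## VI. RESTORATION BY NEWTON ITERATIONS

An oversampled system has more equations than unknowns, so the stationary point argument of [1] does not apply to it directly. We obtain a square system by fitting a polynomial to a finite block of samples.

Assume a) of Theorem 2, again with $T=1$. From the samples $c_y(-N),\dots,c_y(N+k)$, compute

$$d[n]=\sum_{l=0}^k\alpha_l\,c_y(n+l),\qquad|n|\le N.$$

For a polynomial $f$ of degree at most $2N$, define

$$\Psi(f)[n]=\int B(t-n)\,m(f(t))\,dt,\qquad|n|\le N.$$

We solve $\Psi(f)=d$ by the method of Table I, which uses the backtracking rule of [1].

**TABLE I. THE RESTORATION ALGORITHM**

| Step | Operation |
|---|---|
| 1 | Start from any polynomial $f$ of degree at most $2N$. |
| 2 | Compute $e=\Psi(f)-d$ and $q=-\Psi'(f)^{-1}e$. |
| 3 | Find the largest $\mu\in\{1,\frac12,\frac14,\dots\}$ with $\lVert\Psi(f+\mu q)-d\rVert^2\le(1-\mu/2)\lVert e\rVert^2$. |
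| 4 | Replace $f$ by $f+\mu q$ and return to Step 2. |

**Theorem 3:** Assume a) of Theorem 2. Let $m\in\mathcal M(L,U)$, $U<\infty$, have a Lipschitz derivative, and let $y\in\mathcal B_\Omega$ with $0<\Omega T<\pi$. Then $\Psi(f)=d$ has a unique solution $y_N$, and the algorithm converges to it from every starting point. For $N\ge N_0$,

$$\max_{0\le t\le T}|y(t)-y_N(t)|\le C\,\|y\|_\infty\,N^{4k+3}\sin^{2N}\!\left(\frac{\Omega T}2\right), \tag{15}$$

where $C$ and $N_0$ depend only on $k$ and $\Omega T$.

Other time intervals are recovered by shifting the block of samples.

*Proof:* For $L\le w\le U$, let $J_w$ be the square linear map $f\mapsto\big(\int B(t-n)w(t)f(t)\,dt\big)_{|n|\le N}$. By Proposition 2, an element of its kernel has $2N+1$ zeros, so $J_w$ is invertible. These maps form a compact set, being a continuous image of a weak-\* compact set. Their inverses are therefore uniformly bounded.

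Now $\Psi'(f)=J_{m'(f)}$, and by (6), $\Psi(f)-\Psi(\tilde f)=J_w(f-\tilde f)$ for some $w$. Thus $\Psi$ is a local diffeomorphism with $\|f-\tilde f\|\le C_1\|\Psi(f)-\Psi(\tilde f)\|$. Its range is open and closed, so $\Psi$ is a bijection.

Since $\Psi'$ is Lipschitz, for $0<\mu\le1$ we have

$$\|\Psi(f+\mu q)-d\|\le(1-\mu)\|e\|+C_2\mu^2\|e\|^2.$$

Every such $\mu$ with $2C_2\mu\|e\|\le1$ passes the test in Step 3. The residuals decrease, so the accepted steps are bounded away from zero. Hence the residuals tend to zero geometrically, and $f\to y_N$.

Finally, (9) gives $\int B(t-n)\big(m(y)-m(y_N)\big)dt=0$ for $|n|\le N$. By Proposition 2, $y_N$ is the Lagrange interpolant of $y$ at $2N+1$ distinct nodes $\xi_n\in(n,n+k)$. The distortion affects only the positions of the nodes within these intervals. Appendix III proves (15) for every such choice of nodes. □

## VII. PRACTICAL CONSIDERATIONS

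### A. Choice of Filter

The poles of a Butterworth filter with cutoff $\omega_c$ satisfy $|\mathrm{Im}\,z_l|<\omega_c$. Theorems 2 and 3 therefore apply at every order when $\omega_c\le\pi/T$. Bessel and Chebyshev type I filters are also all-pole, and they qualify whenever their poles lie in the strip. Strictly proper elliptic and Chebyshev type II designs with finite zeros and nonaliased poles do not qualify.

The sampling pattern matters as well. A Butterworth filter of order at least two has an impulse response that changes sign. By Theorem 1, it fails for some distortion on some nonuniform set of density above the Nyquist rate.

The distortions in our collisions may have a large slope ratio, which we have not estimated. A filter that fails our criteria can still be adequate for a particular sensor, for example under the conditions of [1] or [6].

### B. Saturating Sensors

Only the values of $m$ on the amplitude range of the inputs enter (3). Suppose that the inputs are confined to a compact amplitude interval on which $m$ is smooth and has positive slope. We may then modify $m$ outside that interval and apply our results. This covers the two curves simulated in [1]: $\arctan a$ on any bounded range, and $\sin5a$ on $|a|\le a_0<\pi/10$.

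### C. Finite-Energy Inputs

The collisions use periodic signals. Restricting the inputs to finite energy does not enlarge the class of filters that give stable recovery.

**Corollary 1:** In each of Theorems 1 and 2, condition a) is equivalent to the following. For the sets and bandwidths in b), and for every smooth distortion, there is a $C$ such that $\|y-\tilde y\|_{L_2}\le C\|c_y-c_{\tilde y}\|_{l_2}$ for all $y,\tilde y\in\mathcal B_\Omega\cap L_2$.

*Proof:* One direction is (5). For the other, assume that a) fails. If $\hat s(\Omega)=0$ in Theorem 1, then inputs with spectrum concentrated near $\pm\Omega$ violate the inequality for $m(a)=a$. In all other cases, the proofs above give a collision $y,\tilde y$ of bandwidth strictly less than an allowed $\Omega$.

Let $\varphi_R=1_{[-R,R]}*\psi$, where $\psi$ is a real Schwartz function with integral one and sufficiently small bandwidth. Then $\varphi_Ry$ and $\varphi_R\tilde y$ lie in $\mathcal B_\Omega\cap L_2$, and their distance is of order $\sqrt R$.

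Put $u=m(y)-m(\tilde y)$. The function $m(\varphi_Ry)-m(\varphi_R\tilde y)$ differs from $u1_{[-R,R]}$ by $O(\langle t-R\rangle^{-1}+\langle t+R\rangle^{-1})$. Since $s*u$ vanishes on $\Lambda$, the sample difference has $l_1$ norm at most

$$C+C\int|s(t)|\min(|t|,R)\,dt=o(R).$$

It is also uniformly bounded, so its $l_2$ norm is $o(\sqrt R)$. □

## VIII. CONCLUSION

In two settings, we characterized the filters for which an arbitrarily strong increasing distortion leaves the Nyquist threshold unchanged. For nonuniform sampling with integrable filters, they are the Pólya frequency functions, up to sign. For uniform sampling with stable, strictly proper rational filters whose poles do not alias, they are the all-pole filters with poles in the strip $|\mathrm{Im}\,z|<\pi/T$. For the latter class, a consistent polynomial fit interpolates the undistorted input, which yields an error bound independent of the nonlinearity. Natural next questions are the exact oversampling factor needed by a filter with zeros, and the behavior of the algorithm under noise.

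## APPENDIX I
## PROOF OF LEMMA 3

We first bound the number of zeros of an auxiliary function. The method is the classical use of the argument principle for exponential polynomials in a strip [21].

**Lemma 5:** Let $r(\zeta)=\sum_{l=1}^ja_l/(\zeta-l)$, with real $a_l$ not all zero. Let $q\ne0$ be a real polynomial of degree $d$, and let $0\le\theta<1$. Then

$$E(z)=r(e^z)-e^{-\theta z}q(z)$$

has at most $j+d$ zeros, counted with multiplicity, in $|\mathrm{Im}\,z|<\pi$.

*Proof:* The function $E$ has at least one and at most $j$ poles in the strip, all simple. In particular $E\not\equiv0$. Any finite number of its zeros in the open strip persists under small changes of $\theta$ and $a_1$. We may therefore assume that $0<\theta<1$.

On the line $z=x+i\pi$, the term $r(e^z)$ is real, so

$$\mathrm{Im}\,E(x+i\pi)=-e^{-\theta x}\,\mathrm{Im}\big(e^{-i\pi\theta}q(x+i\pi)\big).$$

The last factor is a real polynomial of degree exactly $d$. Thus $E$ is real at no more than $d$ points of this line. A small change of $a_1$ ensures that $E$ is nonzero at those points.

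Apply the argument principle to the rectangle $|\mathrm{Re}\,z|\le R$, $|\mathrm{Im}\,z|\le\pi$, and let $R\to\infty$. On both vertical sides, $E(z)=-q_dz^de^{-\theta z}(1+o(1))$, where $q_d$ is the leading coefficient of $q$. These sides change the argument by $-2\pi\theta+o(1)$ and $2\pi\theta+o(1)$, which cancel.

At both ends of the top side, the argument equals $-\pi\theta+o(1)$ modulo $\pi$. Its change along that side is therefore $M\pi+o(1)$ for an integer $M$. Since $\pi\theta$ is not a multiple of $\pi$, the function $E$ must be real at least $|M|$ times along the way, so $|M|\le d$. By conjugate symmetry, the bottom side contributes the same amount.

The number of zeros minus the number of poles is thus at most $d$. □

To prove Lemma 3, suppose that $W_j(t)=0$ for some $t\in(0,1]$, and put $\theta=1-t$. A nontrivial real combination $\sum_{l\le j}a_l\phi_l$ then has vanishing derivatives of orders $0,\dots,j-1$ at $t$. By (10), with $r$ as in Lemma 5,

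$$\oint\frac{z^b\,e^{\theta z}r(e^z)}{Q(z)}\,dz=0,\qquad0\le b<j.$$

Let $q$ be the Hermite interpolant of $e^{\theta z}r(e^z)$ at the zeros of $Q$. It is a real polynomial of degree less than $k$, and it may replace $e^{\theta z}r(e^z)$ in these integrals. Hence $q/Q=O(z^{-j-1})$ at infinity. So either $q=0$ or $\deg q\le k-j-1$.

By construction, $r(e^z)-e^{-\theta z}q(z)$ vanishes at the $k$ zeros of $Q$, all of which lie in the strip. If $q\ne0$, Lemma 5 allows at most $k-1$ zeros. If $q=0$, there are at most $j-1$, because $e^z$ is injective on the strip. Both cases are contradictory.

Thus $W_j$ has no zero on $(0,1]$, where it is continuous. The relation $W_j(t+1)=W_j(t)/j!$ completes the proof. □

## APPENDIX II
## PROOF OF LEMMA 4

The restrictions of $\mathcal V$ to $(0,\ell)$ form a space of dimension at most $\nu=k+\ell-1$. We first find $f_0\in\mathcal V$ with at least $\nu$ sign changes in $(0,\ell)$.

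Suppose that $P$ is constant. Then some pole has $|\mathrm{Im}\,z_l|\ge\pi$. Equality would make this pole alias with its conjugate, so the inequality is strict. Hence $f_0=\mathrm{Re}\,e^{-z_lt}$ has the required number of sign changes for large $\ell$.

Suppose that $P$ is not constant. Then $\tilde s(t)=\beta t^r(1+O(t))$ near zero, with $\beta\ne0$ and $r=k-1-\deg P\le k-2$. Let $q(x)=(x+1)\cdots(x+k-1)$. Let $F_\delta$ solve $Q(D)F_\delta=0$, with the same derivatives of orders $0,\dots,k-1$ at the origin as $q(t/\delta)$. As $\delta\downarrow0$, the rescaled equation tends to $D^kF=0$, so $F_\delta(\delta x)\to q(x)$. The function

$$f_0(t)=F_\delta(1-t)-\frac{2\,k!}{\beta\delta^r}\,s(1-t)$$

belongs to $\mathcal V$, and for $x\ne0$,

$$f_0(1-\delta x)\to q(x)-2\,k!\,x^r1_{\{x>0\}}.$$

The limit has $k-1$ sign changes on $x<-1/2$. It is positive at $x=-1/2$, negative at $x=1$, and positive for large $x$. For small $\delta$, therefore, $f_0$ has at least $k+1$ sign changes in $(0,2)$, as required with $\ell=2$.

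We now construct $\kappa$. This step is a form of the duality for weak Chebyshev spaces [20]. We prove it by adapting the Borsuk–Ulam proof of the Hobby–Rice theorem [19].

For a unit vector $b\in\mathbb R^\nu$, divide $(0,\ell)$ into consecutive intervals of lengths $\ell b_1^2,\dots,\ell b_\nu^2$, and let $\kappa_b=\mathrm{sgn}\,b_l$ on the $l$th interval. Since $\kappa_b$ has at most $\nu-1$ jumps, both numbers

$$A_\pm(b)=\int_0^\ell\max(\pm\kappa_bf_0,0)\,dt$$

are positive. Let $w_b$ equal $A_-(b)$ where $\kappa_bf_0>0$, equal $A_+(b)$ where $\kappa_bf_0<0$, and equal one where $f_0=0$. Then $w_b>0$, $w_{-b}=w_b$, and $\int w_b\kappa_bf_0\,dt=0$.

Complete $f_0$ to a spanning set $f_0,\dots,f_{\nu-1}$ of the restricted space. The map

$$b\mapsto\Big(\int_0^\ell w_b\kappa_bf_l\,dt\Big)_{l=1}^{\nu-1}$$

is odd and continuous on the unit sphere of $\mathbb R^\nu$. By the Borsuk–Ulam theorem, it vanishes at some $b$. With $\kappa=\kappa_b$, we then have $\int_0^\ell w_b\kappa\sigma\,dt=0$ for all $\sigma\in\mathcal V$. If $\kappa\sigma\ge0$, this forces $\sigma=0$ on $(0,\ell)$. □

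## APPENDIX III
## PROOF OF THE ERROR BOUND (15)

Let $\Pi(z)=\prod_{|n|\le N}(z-\xi_n)$ and $Y=N\cot(\Omega/2)$. Take $N\ge2k+2$ so large that $Y\ge1$. Hermite's formula gives

$$y(t)-y_N(t)=\frac1{2\pi i}\oint\frac{\Pi(t)\,y(z)}{\Pi(z)(z-t)}\,dz.$$

Since $y$ is bounded on horizontal strips, the contour may be taken to be the pair of lines $\mathrm{Im}\,z=\pm Y$.

For $0\le t\le1$ we have $|t-\xi_n|\le|n|+k$, so $|\Pi(t)|\le((N+k)!)^2$.

For real $x$ and an integer $r\ge1$, at most $2r+k$ nodes lie in $(x-r,x+r)$. Order the $2N$ nodes other than $\xi_N$ by their distance from $x$. Those in positions $2r+k+1$ and $2r+k+2$ are at distance at least $r$. On the contour, every remaining factor of $\Pi$ has modulus at least $Y\ge1$. For $z=x\pm iY$ we thus obtain

$$|\Pi(z)|\ge|z-\xi_N|\prod_{r=1}^{N-k-1}(r^2+Y^2).$$

By the Cauchy–Schwarz inequality, $\int dx/(|z-t||z-\xi_N|)\le\pi/Y$. Consequently,

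$$|y(t)-y_N(t)|\le\|y\|_\infty\frac{(N+k)^{4k+2}}{Y}\,e^{\Omega Y}\prod_{r=1}^{N-k-1}\Big(1+\frac{Y^2}{r^2}\Big)^{-1}. \tag{16}$$

The function $\log(1+Y^2/x^2)$ decreases for $x>0$, so

$$\sum_{r=1}^{N-k-1}\log\Big(1+\frac{Y^2}{r^2}\Big)\ge\int_0^N\log\Big(1+\frac{Y^2}{x^2}\Big)dx-2\log N-C(k,\Omega).$$

By the choice of $Y$, the integral equals

$$N\log\Big(1+\frac{Y^2}{N^2}\Big)+2Y\arctan\frac NY=-2N\log\sin\frac\Omega2+\Omega Y.$$

Substitution into (16) gives (15). □

## REFERENCES

[1] T. G. Dvorkind, Y. C. Eldar, and E. Matusiak, "Nonlinear and nonideal sampling: Theory and methods," *IEEE Trans. Signal Process.*, vol. 56, no. 12, pp. 5874–5890, 2008.

[2] Y. M. Zhu, "Generalized sampling theorem," *IEEE Trans. Circuits Syst. II*, vol. 39, no. 8, pp. 587–588, 1992.

[3] E. Azar, S. Mulleti, and Y. C. Eldar, "Unlimited sampling beyond modulo," *Appl. Comput. Harmon. Anal.*, vol. 74, art. 101715, 2025.

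[4] H. J. Landau and W. L. Miranker, "The recovery of distorted band-limited signals," *J. Math. Anal. Appl.*, vol. 2, pp. 97–104, 1961.

[5] T. Faktor, T. Michaeli, and Y. C. Eldar, "Nonlinear and nonideal sampling revisited," *IEEE Signal Process. Lett.*, vol. 17, no. 2, 2010.

[6] Q. Sun, "Localized nonlinear functional equations and two sampling problems in signal processing," *Adv. Comput. Math.*, vol. 40, 2014; arXiv:1304.2664.

[7] Q. Sun and W.-S. Tang, "Nonlinear frames and sparse reconstructions in Banach spaces," *J. Fourier Anal. Appl.*, vol. 23, 2017; arXiv:1506.03549.

[8] A. Beurling, *The Collected Works of Arne Beurling, Vol. 2: Harmonic Analysis*. Boston, MA: Birkhäuser, 1989.

[9] I. J. Schoenberg, "On Pólya frequency functions. I. The totally positive functions and their Laplace transforms," *J. Analyse Math.*, vol. 1, pp. 331–374, 1951.

[10] I. J. Schoenberg, "On Pólya frequency functions. II. Variation-diminishing integral operators of the convolution type," *Acta Sci. Math. (Szeged)*, vol. 12, pp. 97–106, 1950.

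[11] I. I. Hirschman and D. V. Widder, *The Convolution Transform*. Princeton, NJ: Princeton Univ. Press, 1955, ch. IV.

[12] K. Gröchenig, J. L. Romero, and J. Stöckler, "Sampling theorems for shift-invariant spaces, Gabor frames, and totally positive functions," *Invent. Math.*, vol. 211, pp. 1119–1148, 2018.

[13] S. Müller, E. Feliu, G. Regensburger, C. Conradi, A. Shiu, and A. Dickenstein, "Sign conditions for injectivity of generalized polynomial maps with applications to chemical reaction networks and real algebraic geometry," *Found. Comput. Math.*, vol. 16, pp. 69–97, 2016.

[14] L. L. Schumaker, *Spline Functions: Basic Theory*. New York: Wiley, 1981.

[15] J. M. Aldaz, O. Kounchev, and H. Render, "Bernstein operators for exponential polynomials," *Constr. Approx.*, vol. 29, 2009; arXiv:0805.1618.

[16] B. Ya. Levin, *Lectures on Entire Functions*. Providence, RI: Amer. Math. Soc., 1996.

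[17] M. Unser and T. Blu, "Cardinal exponential splines: Part I—Theory and filtering algorithms," *IEEE Trans. Signal Process.*, vol. 53, no. 4, pp. 1425–1438, 2005.

[18] G. Pólya, "On the mean-value theorem corresponding to a given linear homogeneous differential equation," *Trans. Amer. Math. Soc.*, vol. 24, pp. 312–324, 1922.

[19] A. Pinkus, "A simple proof of the Hobby–Rice theorem," *Proc. Amer. Math. Soc.*, vol. 60, pp. 82–84, 1976.

[20] R. C. Jones and L. A. Karlovitz, "Equioscillation under nonuniqueness in the approximation of continuous functions," *J. Approx. Theory*, vol. 3, pp. 138–145, 1970.

[21] G. Pólya and G. Szegő, *Problems and Theorems in Analysis I*. Berlin, Germany: Springer, 1972, Part III.
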